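\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\K}{\mathcal{K}}
\newcommand{\proj}{\operatorname{proj}_{\mathcal{K}}}

\title{A Rearrangement Proof of a Local Regret Bound\\ in Nonconvex Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Aydore, Dicker and Foster that projected online gradient descent is calibrated over sliding windows, even for nonconvex losses. The simplest earlier proof we know uses a Moreau envelope as a potential function and needs a separate lemma on its range. We give a proof that needs neither. It compares two ways of pairing the iterates with their perturbations, and the bound follows by expanding a square. For windows of two or more rounds, the proof covers every learning rate and improves a constant. For windows of one round, we determine exactly how small the learning rate must be.
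\end{abstract}

\section{Introduction}

A forecasting model that is updated online should not make a systematic error that one fixed adjustment of its parameters would remove. This requirement is related to calibration \cite{fv}. It is useful for nonconvex models, where the classical comparison with the best fixed parameter \cite{zinkevich} is intractable and gradient based criteria take its place \cite{hazan}.

Aydore, Dicker and Foster \cite{adf} made the requirement precise: shift every iterate by the same vector, project it back to the feasible set, and measure the first order change in the loss. Their main result, Theorem 3.1 of \cite{adf}, bounds the gain from any such shift over any window of rounds.

The same perturbations were later studied under the names projection-based regret \cite{cai24} and no-move regret \cite{ajt}. They belong to the larger classes of gradient field deviations \cite{ahunbay,sfj} and proximal deviations \cite{cai25}, which are handled with potential functions. The closest work, and the simplest analysis we know, is that of Cai, Daskalakis, Luo, Wei and Zheng \cite[Lemma 1 and Theorem 1]{cai25}. Their potential is a Moreau envelope, as in the analysis of subgradient methods by Davis and Drusvyatskiy \cite{dd}.

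We prove the theorem by a direct rearrangement. The idea comes from two classical facts: nearest point maps are cyclically monotone \cite{rockafellar}, and translating a point cloud does not change an optimal matching for the squared distance \cite{pc}. The instance we need is verified directly. Our intermediate inequality, Lemma \ref{lem}, is a special case of \cite[Theorem 1]{cai25}. The contribution here is its proof, together with a short deduction of the window bound that repairs one step of \cite{adf}.

\section{Setting}

Let $\K\subset\mathbb{R}^d$ be closed and convex with diameter $M$. The losses $f_1,\dots,f_T$ are differentiable, not necessarily convex, and satisfy $\|\nabla f_s\|\le G$ on $\K$. Starting from $x_1\in\K$, the learner updates
\[
x_{s+1}=\proj(x_s-\eta_s g_s),\qquad g_s\triangleq\nabla f_s(x_s).
\]
For a fixed $u\in\mathbb{R}^d$, the perturbed iterates and their displacements are
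\[
p_s\triangleq\proj(x_s+u),\qquad D_u(x_s)\triangleq p_s-x_s .
\]
Besides the definition of $\proj$ as the nearest point, we use one standard fact: $\|\proj(z)-y\|\le\|z-y\|$ for all $z\in\mathbb{R}^d$ and $y\in\K$. As in \cite{zinkevich}, we apply it to the update:
\begin{equation}\label{eq:step}
\|x_{s+1}-p_s\|\le\|x_s-p_s-\eta_s g_s\|.
\end{equation}

\subsection{Regret Analysis}

To first order, playing $p_s$ in place of $x_s$ changes the loss by $\langle D_u(x_s),g_s\rangle$. Calibration asks that sums of these terms are never very negative. The local regret is built from the same sums.

\begin{defn}[Local regret \cite{adf}]
With the terms for $s\le0$ set to zero,
\[
PR_w(T)\triangleq\sum_{t=1}^T\Big|\frac1w\sum_{s=t-w+1}^t\langle D_u(x_s),g_s\rangle\Big|^2 .
\]
\end{defn}

The difficulty is that the comparator $p_s$ moves, so the squared distances in \eqref{eq:step} do not telescope. The proof in \cite{adf} expands the error caused by this movement and estimates three sums separately. The proof in \cite{cai25}, specialized to our setting, has four steps:
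\begin{enumerate}
\item[(i)] identify $p_s$ as the minimizer in the envelope $V(x)=\min_{y\in\K}\{\frac12\|x-y\|^2-\langle u,y\rangle\}$ at $x=x_s$;
\item[(ii)] prove a one-step inequality for $V(x_s)-V(x_{s+1})$;
\item[(iii)] bound $V$ from above and below, using a maximizer of $\langle u,\cdot\rangle$ on the compact set $\K$;
\item[(iv)] use these bounds to estimate $\sum_s (V(x_s)-V(x_{s+1}))/\eta_s$.
\end{enumerate}

\subsection{Proposed Rearrangement}

Suppose first that $\eta_s=\eta$ is constant. Among all ways to pair the points $x_r+u,\dots,x_t+u$ with $p_r,\dots,p_t$, equal indices give the least total squared distance, because every point gets its nearest partner. Deleting $u$ changes the cost of all pairings by the same amount. So pairing $x_s$ with $p_s$ costs no more than the cyclic shift, and by \eqref{eq:step},
\begin{equation}\label{eq:cyclic}
\sum_{s=r}^t\|x_s-p_s\|^2
\le\|x_r-p_t\|^2+\sum_{s=r}^{t-1}\|x_{s+1}-p_s\|^2
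\le M^2+\sum_{s=r}^t\|x_s-p_s-\eta g_s\|^2 .
\end{equation}
When the last squares are expanded, the left side cancels and we are left with
\[
\sum_{s=r}^t\langle D_u(x_s),g_s\rangle\ge-\frac{M^2}{2\eta}-\frac{\eta}{2}\sum_{s=r}^t\|g_s\|^2 .
\]
For decreasing learning rates, Lemma \ref{lem} makes the same comparison with weight $1/\eta_s$ on round $s$.

This argument shares with step (ii) the use of \eqref{eq:step} and of $p_s$ as a competitor to $p_{s+1}$. The saving comes from closing the cycle at $p_t$, which makes all terms in $u$ cancel exactly. There is then no function to construct in (i), no range to bound in (iii), and no sum of potential differences to estimate in (iv). The only points that appear are the iterates and their perturbations, and the diameter enters the lemma once, as a bound on $\|x_s-p_t\|$.

\section{Bound Analysis}

In this section $\eta_s=\eta/\sqrt s$ with $\eta>0$. The following is Theorem 3.1 of \cite{adf}, and its proof is in Section \ref{sec:appendix}. That paper assumes $\eta$ to be small without quantifying the assumption. It is needed only for $w=1$, where we state it in its weakest possible form.

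\begin{thm}\label{thm:main}
Let $u\in\mathbb{R}^d$ and $1\le w\le t\le T$. If $w=1$, assume $\eta G\le\frac32M\sqrt t$. Then
\begin{equation}\label{eq:main}
\sum_{s=t-w+1}^t\langle D_u(x_s),\nabla f_s(x_s)\rangle
\ge 2\eta G^2\sqrt{t-w+1}-\Big(\frac{3M^2}{2\eta}+2\eta G^2\Big)\sqrt t .
\end{equation}
For $w\ge2$, the term $\frac{3M^2}{2\eta}$ can be replaced by $\frac{M^2}{\eta}$.
\end{thm}

The iterates may lie on the boundary, and $x_s+u$ may lie outside $\K$. Since $\sum_{s=1}^t s^{-1/2}\le2\sqrt t$, Lemma \ref{lem} also gives, for every $\eta>0$ and $1\le r\le t$,
\begin{equation}\label{eq:C}
\sum_{s=r}^t\langle D_u(x_s),g_s\rangle\ge-C\sqrt t,\qquad C\triangleq\frac{M^2}{2\eta}+\eta G^2 .
\end{equation}
With $r=1$ this covers windows that reach back before the first round. The three scenarios below are not used in the proof. The first shows that the condition on $\eta$ is necessary, and the other two recover the applications of the theorem in \cite{adf}.

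\subsection{Scenario 1: $w=1$}

Take $\K=[0,M]$, $f_s=0$ for $s<t$, and $f_t(x)=Gx$. Let $x_1=M-\varepsilon$ and $u=2\varepsilon-M$ with $0<\varepsilon<M/2$. Then $x_t=M-\varepsilon$ and $p_t=\varepsilon$, so \eqref{eq:main} reads
\[
-(M-2\varepsilon)G\ge-\frac{3M^2}{2\eta}\sqrt t .
\]
If $\eta G>\frac32M\sqrt t$, this fails for small $\varepsilon$. Hence the condition cannot be weakened, even for interior points. It does not appear in the proof in \cite{adf} because that proof bounds $\sum_{s=a}^t s^{-1/2}$ by $2\sqrt t-2\sqrt a$, an estimate that requires the sum to start at $a+1$. For this reason we treat the first round of the window separately.

\subsection{Scenario 2: $w=t$}

By \eqref{eq:C},
\[
\sup_{u\in\mathbb{R}^d}\;-\frac1T\sum_{s=1}^T\langle D_u(x_s),g_s\rangle\le\frac{C}{\sqrt T},
\]
so the iterates are asymptotically calibrated in the sense of \cite{adf}. Now make the interior assumption that $x_s\pm u\in\K$ for all $s$. Then $D_{\pm u}(x_s)=\pm u$, and \eqref{eq:C} for both signs gives $|\sum_{s=r}^t\langle D_u(x_s),g_s\rangle|\le C\sqrt t$. With $w=t$ we obtain
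\[
PR_w(T)\le\sum_{t=1}^T\frac{C^2}{t}\le C^2(1+\log T).
\]

\subsection{Scenario 3: $w$ is fixed}

Under the same interior assumption,
\[
PR_w(T)\le\sum_{t=1}^T\frac{C^2t}{w^2}=\frac{C^2\,T(T+1)}{2w^2}.
\]
If the assumption holds for every unit vector $u$, then $\|\sum_{s=r}^tg_s\|\le C\sqrt t$. In that case the bounds of Scenarios 2 and 3 also hold for the gradient form $\sum_{t=1}^T\|\frac1w\sum_{s=t-w+1}^tg_s\|^2$ of the regret.

\section{Conclusion}

We proved the window bound of Aydore, Dicker and Foster from one observation: pairing each iterate with its own perturbation is at least as cheap as shifting the pairing by one round. The gradient update controls the shifted pairs, and the diameter controls the pairs that close the cycle.

\section{Appendix}\label{sec:appendix}

\begin{lemma}\label{lem}
If $1\le r\le t\le T$ and $\eta_r\ge\dots\ge\eta_t>0$, then for every $u\in\mathbb{R}^d$,
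\[
\sum_{s=r}^t\langle D_u(x_s),g_s\rangle\ge-\frac{M^2}{2\eta_t}-\frac12\sum_{s=r}^t\eta_s\|g_s\|^2 .
\]
\end{lemma}

\begin{proof}
For $y\in\K$ we have $\|x_s+u-p_s\|^2\le\|x_s+u-y\|^2$, that is,
\begin{equation}\label{eq:nearest}
\|x_s-p_s\|^2\le\|x_s-y\|^2+2\langle u,p_s-y\rangle .
\end{equation}
Put $\lambda_s=1/\eta_s$ for $r\le s\le t$, and $\lambda_{r-1}=0$. Take \eqref{eq:nearest} at $y=p_{s-1}$ with weight $\lambda_{s-1}$ (this term is absent for $s=r$) and at $y=p_t$ with weight $\lambda_s-\lambda_{s-1}\ge0$, and add over $s=r,\dots,t$. The terms in $u$ cancel, since
\[
\sum_{s=r}^t\big[\lambda_sp_s-\lambda_{s-1}p_{s-1}-(\lambda_s-\lambda_{s-1})p_t\big]=\lambda_tp_t-\lambda_tp_t=0 .
\]
Using $\|x_s-p_t\|\le M$ and then \eqref{eq:step}, we get
\[
\sum_{s=r}^t\lambda_s\|x_s-p_s\|^2
\le\lambda_tM^2+\sum_{s=r}^{t-1}\lambda_s\|x_{s+1}-p_s\|^2
\le\lambda_tM^2+\sum_{s=r}^t\lambda_s\|x_s-p_s-\eta_sg_s\|^2 .
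\]
Expanding the last squares leaves $0\le\lambda_tM^2+2\sum_{s=r}^t\langle p_s-x_s,g_s\rangle+\sum_{s=r}^t\eta_s\|g_s\|^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $a=t-w+1$. By Cauchy--Schwarz, the term $s=a$ in \eqref{eq:main} is at least $-MG$. This settles $w=1$, where the assumption gives $MG\le\frac{3M^2}{2\eta}\sqrt t$.

For $w\ge2$, Lemma \ref{lem} with $r=a+1$ shows that the other terms sum to at least $-B$, where
\[
B\triangleq\frac{M^2}{2\eta_t}+\frac{G^2}{2}\sum_{s=a+1}^t\eta_s
\;\ge\;\frac{M^2}{2\eta_t}+\frac{G^2\eta_t}{2}\;\ge\;MG .
\]
So the whole sum is at least $-2B$. Since $1/\sqrt s\le2(\sqrt s-\sqrt{s-1})$,
\[
-2B\ge 2\eta G^2\sqrt{t-w+1}-\Big(\frac{M^2}{\eta}+2\eta G^2\Big)\sqrt t ,
\]
which is \eqref{eq:main} with the improved constant.
\end{proof}

\end{document}
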